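\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Rev}{Rev}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{\textbf{THE MUSEUM PASS PROBLEM WITH SECEDING CONSORTIA: A CONSTANT-FACTOR CORE FOR SUBMODULAR VISITORS}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the museum pass problem when any consortium may leave the program and sell its own passes to visitors who react to prices. Visits are costless, passes can be combined, and the distribution of valuations is known. The worth of a consortium is the most it can earn when the other museums retaliate with free entry. If valuations are monotone and submodular, the optimal joint revenue can be divided so that every consortium receives at least $1/11$ of its worth, whatever the number of museums and the correlation of tastes. For unit-demand visitors the best fraction is exactly $1/e$. For fractionally subadditive visitors no constant is possible. For additive visitors, the fraction $1/11$ is also achieved by a weighted proportional rule that pays only visited museums, provided that price lists may rotate and need not maximize revenue. For unit-demand visitors, no rule that pays only visited museums achieves a constant.
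\end{abstract}

\section{Introduction}

\citet{GZ01,GZ03} asked how a group of museums should divide the proceeds of a joint pass, and \citet{BM15} studied the question axiomatically. \citet{GMS24} observed that the joint pass is rarely alone on the market, because consortia of museums sell passes of their own. They characterized four rules for this setting by fairness and stability properties, taking the consortia, the prices and the visits as given.

A consortium that can sell its own pass can also leave. It would then choose new prices, and visitors would change their plans. The cooperative games of \citet{GZ03} and \citet{GMS24} do not measure this threat, since they credit a coalition only with the current payments of those who visit no museum outside it. Suppose that a visitor values one museum at $1$ and each of $m-1$ others at almost nothing. A general pass is optimal, and equal division gives the first museum about $1/m$ of what it would earn alone. In this paper we ask how much of its outside option can be promised to \emph{every} potential consortium at the same time.

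A \emph{problem} consists of a set of museums and a population of visitors with valuations for sets of museums. Any group of museums may issue any collection of passes, including overlapping ones. We measure the outside option of a consortium by its best revenue in a price war with the other museums. This is at least what it can guarantee itself, so our positive results apply to the $\alpha$-core \citep{Aumann61}. With additive valuations the conduct of the others is irrelevant, and the outside option is simply the consortium's optimal revenue.

The core can be empty with three museums (Example \ref{ex}). We therefore use a quantitative axiom, \emph{$c$-secession-proofness}, which gives each consortium at least a fraction $c$ of its outside option. The general guarantees that we know of vanish as the program grows. A theorem of \citet{Bachrach09} on superadditive games gives $1/\sqrt m$ for the $\alpha$-core. For additive valuations, the comparison between bundle prices and item prices in \citet{CTT19} gives a fraction of order $1/\log m$.

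Our main result removes the dependence on $m$. If valuations are submodular, so that a museum adds less the more the visitor already sees, then $c=1/11$ is always attainable (Theorem \ref{t:sub}). For the next standard class, the fractionally subadditive valuations, the guarantee falls to $O(1/\sqrt m)$ (Theorem \ref{t:xos}). For visitors who want a single museum, the best constant is exactly $1/e$ (Theorem \ref{t:unit}).

We then examine a principle behind all four rules of \citet{GMS24}: a visitor's payment should go only to the museums she visits. With additive valuations this principle is compatible with $c=1/11$. A weighted proportional rule suffices, if the program may alternate between price lists that need not be optimal (Theorem \ref{t:add}). With unit-demand valuations the principle is incompatible with every positive constant (Theorem \ref{t:visit}).

Section 2 sets up the model, Section 3 defines the rules and Section 4 states the axioms. Section 5 contains the theorems. Section 6 discusses related work and the origin of the techniques.

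\section{The secession model}

A \textbf{problem} is a tuple $D=(M,N,\nu,v)$, where:
\begin{itemize}
\item $M=\{1,\dots,m\}$ is the set of \textbf{museums}. A \textbf{consortium} is any non-empty $S\subseteq M$.
\item $N$ is a finite set of \textbf{visitor types}, and $\nu_a>0$ is the mass of type $a$.
\item $v_a:2^M\to\mathbb R_+$ is the \textbf{valuation} of type $a$. It is monotone and $v_a(\varnothing)=0$.
\end{itemize}
We write $v(X\mid Y)=v(X\cup Y)-v(Y)$, and $x(S)=\sum_{i\in S}x_i$ for a vector $x$. A valuation is \emph{submodular} if $v(X\mid Y)\ge v(X\mid Y')$ whenever $Y\subseteq Y'$. Special cases are the \emph{additive} valuations, $v(Z)=\sum_{i\in Z}v(\{i\})$, and the \emph{unit-demand} valuations, $v(Z)=\max_{i\in Z}v(\{i\})$. A larger class consists of the \emph{fractionally subadditive} valuations, which are the maxima of finitely many additive ones. A problem has one of these properties if all its valuations do.

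A \textbf{tariff} is a function $p:2^M\to[0,\infty]$ that vanishes on $\varnothing$, is monotone, and satisfies $p(X\cup Y)\le p(X)+p(Y)$. Any list of passes defines a tariff, where $p(Z)$ is the price of the cheapest combination of passes covering $Z$. Every tariff arises in this way. A museum with infinite price is \emph{closed}.

Type $a$ buys a set $Z_a(p)$ maximizing $v_a(Z)-p(Z)$. She breaks ties first in favor of the highest price, and then in favor of the smallest $\sum_{i\in Z}2^i$. Every museum in $Z_a(p)$ then has positive marginal value, and we say that she \emph{visits} these museums. In particular, a unit-demand type visits at most one museum. The revenue of $p$ and the optimal revenue are
$$
\Rev(p)=\sum_{a\in N}\nu_a\,p(Z_a(p)),\qquad E=\max_p\Rev(p).
$$

A \emph{tariff on $S$} is a tariff with $p(Z)=p(Z\cap S)$ for all $Z$. If $S$ secedes, it posts a tariff $p$ on $S$, the other museums post a tariff $q$ on $M\setminus S$, and visitors face $p+q$. The \textbf{worth} and the \textbf{guaranteed revenue} of $S$ are\footnote{The maxima exist. Capping prices at a number above $\max_a v_a(M)$ changes no choice and leaves a compact set of tariffs, on which the tie-breaking rule makes $\Rev$ upper semicontinuous.}
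$$
w(S)=\max_{p\text{ on }S}\Rev(p),\qquad
g(S)=\sup_{p\text{ on }S}\ \inf_{q\text{ on }M\setminus S}\ \sum_{a\in N}\nu_a\,p(Z_a(p+q)).
$$
The worth corresponds to $q=0$. Hence $g\le w$, and $g(M)=w(M)=E$. For each $S$ we fix a tariff $p_S$ attaining $w(S)$, and we put
$$
T_{aS}=Z_a(p_S)\cap S,\qquad u_{aS}(T)=v_a(T\mid M\setminus S)\quad(T\subseteq S).
$$
By monotonicity of $v_a$, the set $T_{aS}$ maximizes $u_{aS}-p_S$. Moreover, $w(S)=\sum_a\nu_ap_S(T_{aS})$.

\begin{remark}\label{rem}
The two benchmarks have the following properties.
\begin{itemize}
\item[(a)] The game $g$ is superadditive, since two disjoint consortia can post the sum of their tariffs. In additive problems purchases in $S$ do not depend on $q$, so $g=w$.
\item[(b)] In submodular problems $g\ge w/4$. Let $S$ post $p_S/2$, let type $a$ buy $Z$, and write $T=T_{aS}$. She does not gain by adding $T$, so $u_{aS}(T\mid Z\cap S)\le v_a(T\mid Z)\le p_S(T)/2$. Optimality of $T$ gives $p_S(T)\le p_S(Z)+u_{aS}(T\mid Z\cap S)$. Hence she pays $p_S(Z)/2\ge p_S(T)/4$ to $S$.
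\item[(c)] No constant fraction could be promised to consortia that expected their rivals to close. With $m$ perfect substitutes, each museum would then claim all of $E$.
\end{itemize}
\end{remark}

\begin{example}\label{ex}
The core of an additive problem can be empty. Take three museums and $K=400$. To each of the three pairs of museums associate a group $j\in\{1,2,3\}$ of mass $K^{-j}$. The group consists of three equally numerous types, who value the pair at $K^j(2,0)$, $K^j(1,1)$ and $K^j(0,2)$, and the third museum at zero. Each pair earns at least $2$ with a single pass, so a core allocation needs $E\ge3$.

Given a tariff, call museum $i$ \emph{tuned} to $j$ if $K^{j-1/2}<p(\{i\})\le K^{j+1/2}$. Group $j$ never visits a museum priced above this interval. If no museum in its pair is tuned to $j$, the group yields at most $2/\sqrt K$. Suppose that only $i$ is. A member who visits $i$ values it at $p(\{i\})-K^{j-1/2}$ or more and pays at most $p(\{i\})+K^{j-1/2}$, and the other members pay at most $K^{j-1/2}$. So the group yields at most $2/3+2/\sqrt K$. If both museums are tuned to $j$, it yields at most $2$. Each museum is tuned to at most one group, and therefore $E\le 8/3+6/\sqrt K<3$.
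\end{example}

\section{Revenue allocation mechanisms}

A \textbf{rotation} is a finitely supported probability distribution $\theta$ over tariffs, where $\theta(p)$ is the fraction of the season during which $p$ is posted. A \textbf{rule} assigns to each problem a rotation $\theta$ and an allocation $x\in\mathbb R^M_+$ with $x(M)=\sum_p\theta(p)\Rev(p)$. Thus $x(M)\le E$ always. Our positive results use two kinds of rules.

\medskip\noindent\textbf{Maximin rule.} Post a single optimal tariff. Choose $x\ge0$ with $x(M)=E$ so as to maximize the number $c\in[0,1]$ for which $x(S)\ge c\,w(S)$ for all $S$.

\medskip\noindent\textbf{Weighted proportional rule.} Given a rotation $\theta$ and weights $\omega\in\mathbb R^M_{++}$, let
$$
x_i=\sum_p\theta(p)\sum_{a:\,i\in Z_a(p)}\nu_a\,\frac{\omega_i}{\omega(Z_a(p))}\,p(Z_a(p)).
$$
For a general pass, with ticket prices as weights, this division is the $p$-Shapley rule of \citet{BM15}. It is also the proportional-proportional rule of \citet{GMS24} with one consortium. Here $\theta$ and $\omega$ may depend on the problem, and the weights need not be ticket prices. Once they are fixed, the rule uses only recorded payments and visits.

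\section{Normative framework: Axioms}

The following requirements concern the allocation $x$ that a rule selects in each problem of its domain. The first says that no revenue is forgone.

\medskip\noindent\textbf{Efficiency.} $x(M)=E$.

\medskip The second limits what any consortium can gain by leaving. Let $c\in(0,1]$.

\medskip\noindent\textbf{$c$-secession-proofness.} $x(S)\ge c\,w(S)$ for every consortium $S$.

\medskip\noindent\textbf{Weak $c$-secession-proofness.} $x(S)\ge c\,g(S)$ for every consortium $S$.

\medskip Our positive results establish the stronger version, and our negative results exclude even the weaker one. The last requirement ties payments to attendance.

\medskip\noindent\textbf{Visit-based payments.} The allocation $x$ is obtained by dividing each payment, under each tariff of the rotation, among the museums that the payer visits.

\medskip The division may depend on the tariff and on the payer's type. Weighted proportional rules have visit-based payments.

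\section{Stability of the rules}

All the positive results use one random tariff, which we describe first. The lemmas are stated and proved in Appendix A.

Give each consortium a weight $\lambda_S\ge0$, and define the \emph{load} of museum $i$ as $y_i=\sum_{S\ni i}\lambda_S$. Give each museum a \emph{deadline} $d_i>0$. On the time interval $[0,\max_id_i]$, each consortium $S$ makes \emph{calls} according to an independent Poisson process of rate $\lambda_S$. Let $\Xi$ be the set of calls. A call $\xi=(S,\tau)$ \emph{claims} the museums $i\in S$ with $\tau\le d_i$. It is \emph{awarded} the set $A_\xi$ of museums claimed by it and by no other call. We write $S_\xi$, $p_\xi$, $T_{a\xi}$, $u_{a\xi}$ for the objects attached to its consortium. Define the tariff
\begin{equation}\label{e:q}
q(Z)=\begin{cases}\sum_{\xi\in\Xi}p_\xi(Z\cap A_\xi)&\text{if }Z\subseteq\bigcup_\xi A_\xi,\\ \infty&\text{otherwise.}\end{cases}
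\end{equation}
If all deadlines are equal, then
\begin{equation}\label{e:disj}
A_\xi\cap S_{\xi'}=\varnothing\quad\text{for }\xi\ne\xi'.
\end{equation}

Let $F_S$ be the set of museums of $S$ claimed by no call, so that $\Pr[i\in F_S]=e^{-d_iy_i}$ for $i\in S$. If an extra call $(S,\tau)$ is added to $\Xi$, it is awarded $\{i\in F_S:\tau\le d_i\}$. We use the Mecke formula \citep[Theorem 4.1]{LP17}: for every measurable $f\ge0$,
\begin{equation}\label{e:mecke}
\Ex\sum_{\xi\in\Xi}f(\xi,\Xi)=\sum_S\lambda_S\int_0^{\max_id_i}\Ex f\big((S,\tau),\Xi\cup\{(S,\tau)\}\big)\,d\tau .
\end{equation}

We shall also multiply $q$ by factors $\alpha>0$. Put $\alpha_j=2^j+1/8$ for $j\ge0$, and define a measure on these factors by
$$
\mu(d\alpha)=\sum_{j\ge0}2^{-j}\,\mathbf 1[\,1/8\le\alpha\le\alpha_j\,]\,\frac{d\alpha}{\alpha}.
$$
Its total mass is
$$
\Gamma=\sum_{j\ge0}2^{-j}\ln(1+2^{j+3})\le\sum_{j\ge0}2^{-j}\big((j+3)\ln2+2^{-j-3}\big)=8\ln2+\tfrac16 .
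$$
Set $t=\ln 2$. Since $t>2/3$,
$$
\kappa:=\frac{4\Gamma}{3t}\le\frac{32}{3}+\frac{2}{9t}<11 .
$$

\begin{theorem}\label{t:sub}
On submodular problems, the maximin rule satisfies efficiency and $\frac1{11}$-secession-proofness. That is, every submodular problem has an allocation $x\ge0$ with $x(M)=E$ and $x(S)\ge w(S)/11$ for all $S$.
\end{theorem}

\begin{proof}
By Lemma \ref{l:dual}, it suffices to show that $\sum_S\lambda_Sw(S)\le\kappa E$ whenever all loads are at most $1$. Fix such weights, give every museum the deadline $t$, and let $q$ be the tariff \eqref{e:q}. Fix a type $a$, and put
$$
X=\bigcup_{\xi\in\Xi}(T_{a\xi}\cap A_\xi),\qquad Z(\alpha)=Z_a(\alpha q).
$$
By monotonicity of tariffs, $q(X)\le\sum_\xi p_\xi(T_{a\xi})<\infty$.
\begin{itemize}
\item[(i)] \emph{Separating the calls.} For every $Z\subseteq\bigcup_\xi A_\xi$,
\begin{equation}\label{e:sep}
v_a(X\mid Z)\ge\sum_{\xi}u_{a\xi}(T_{a\xi}\cap A_\xi\mid Z\cap A_\xi).
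\end{equation}
To see this, add the sets $T_{a\xi}\cap A_\xi$ to $Z$ one at a time. By \eqref{e:disj}, the set present just before the turn of $\xi$ is contained in $(Z\cap A_\xi)\cup(M\setminus S_\xi)$. By submodularity, the increment at that turn is at least the corresponding term of \eqref{e:sep}.

\item[(ii)] \emph{Varying the price level.} Put $Z_{j\xi}=Z(\alpha_j)\cap A_\xi$ and
$$
f(\xi,\Xi)=\sum_{j\ge0}\Big[p_\xi(Z_{j\xi})+2^{-j}u_{a\xi}(T_{a\xi}\cap A_\xi\mid Z_{j\xi})\Big].
$$
Lemma \ref{l:scale}, together with \eqref{e:q} and \eqref{e:sep}, shows that for every realization of $\Xi$,
\begin{equation}\label{e:up}
\sum_\xi f(\xi,\Xi)\le\frac14\sum_\xi p_\xi(T_{a\xi})+\int\alpha\,q(Z(\alpha))\,\mu(d\alpha).
\end{equation}

\item[(iii)] \emph{Recovering the secession payment.} An extra call $\xi=(S,\tau)$ is awarded $F_S$, which contains each $i\in S$ with probability $2^{-y_i}\ge1/2$. The function $u_{aS}$ is a submodular valuation, and $T_{aS}$ maximizes $u_{aS}-p_S$. Lemma \ref{l:patch} therefore gives
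$$
\Ex f(\xi,\Xi\cup\{\xi\})\ge p_S(T_{aS}).
$$
\end{itemize}
Let $P_a=\sum_S\lambda_Sp_S(T_{aS})$. By \eqref{e:mecke} and step (iii), the left side of \eqref{e:up} has expectation at least $tP_a$. The first term on the right has expectation $tP_a/4$. Multiplying by $\nu_a$ and summing over types, we obtain
$$
\frac{3t}{4}\sum_S\lambda_Sw(S)\le\Ex\int\Rev(\alpha q)\,\mu(d\alpha)\le\Gamma E,
$$
because each $\alpha q$ is a tariff. Hence $\sum_S\lambda_Sw(S)\le\kappa E$.
\end{proof}

The next result shows that submodularity cannot be relaxed to fractional subadditivity.

\begin{theorem}\label{t:xos}
There are fractionally subadditive problems with arbitrarily large $m$ in which no $x\ge0$ with $x(M)\le E$ satisfies $x(S)\ge 14\,g(S)/\sqrt m$ for all $S$.
\end{theorem}

\begin{proof}
Let $k\ge2$. There is a \emph{link} museum $\{s,s'\}$ for each $1\le s<s'\le k$, and a \emph{private} museum $(s,r)$ for each $s,r\in\{1,\dots,k\}$. Thus $m<3k^2/2$. Let $O_s$ be the set of links from $s$ to larger indices, and $C_s$ the set of links from $s$ to smaller indices. Let $S_s$ consist of $O_s$, $C_s$ and the museums $(s,1),\dots,(s,k)$.

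There is one type for each pair $(s,r)$. Number the types $a=1,\dots,k^2$ lexicographically, and let $Y_a=O_s\cup\{(s,r)\}$. A set \emph{satisfies} $a$ if it contains $Y_a$ or meets $C_s$. With $K=k^2(k+1)$, let
$$
\nu_a=K^{-a},\qquad v_a(Z)=K^a\big(k\,\mathbf 1[Z\neq\varnothing]+\mathbf 1[Z\text{ satisfies }a]\big).
$$
\begin{itemize}
\item[(i)] \emph{The problem is fractionally subadditive.} The function $K^{-a}v_a$ is the maximum of three kinds of additive functions: those placing $k$ on one museum, those placing $k+1$ on one museum of $C_s$, and the one spreading $k+1$ evenly over $Y_a$. The last is at most $k$ on sets that do not contain $Y_a$, because $|Y_a|\le k$.

\item[(ii)] \emph{We have $g(S_s)\ge k$.} Let $S_s$ close $C_s$, make $O_s$ free, and sell each private museum separately at slightly less than $K^a$, where $a$ is the corresponding type. Whatever the others charge, each of these $k$ types buys her private museum.

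\item[(iii)] \emph{We have $E\le4k+3$.} Fix a tariff with positive revenue, and let $b$ be the lowest price of a non-empty set. A type $a$ who buys something pays $b+\eta_a$, where $0\le\eta_a\le K^a$ and $b+\eta_a\le(k+1)K^a$. By the last inequality, the terms $b$ contribute at most $(k+1)\sum_{j\ge0}K^{-j}\le2(k+1)$ to revenue.

Call $a$ \emph{served} if $\eta_a>K^a/k^2$. The terms $\eta_a$ contribute at most $1$ for each served type, and at most $1$ for all other types together. A served type buys a set that satisfies her. This set cannot satisfy a later served type $a'$, since it costs at most $(k+1)K^a\le K^{a'}/k^2$, and $a'$ would then pay no more than that.

Consequently, a served type with index $s$ whose set meets $C_s$ is the last served type with that index. There are at most $k$ of these. Any other served type buys a set containing $O_s$, which meets $C_{s'}$ for every $s'>s$. So all these other types have the largest served index, and there are at most $k$ of them. In total, revenue is at most $2(k+1)+1+2k$.
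\end{itemize}
Each museum lies in at most two of the $S_s$. If $x(S)\ge c\,g(S)$ for all $S$, then $ck^2\le2E\le8k+6\le11k$. Hence $c\le11/k<14/\sqrt m$.
\end{proof}

\begin{remark}
The order $1/\sqrt m$ is exact for weak secession-proofness. \citet[Theorem 3.5]{Bachrach09} prove that every non-negative superadditive game $g$ with $m$ players has a vector $x\ge0$ with $x(S)\ge g(S)$ for all $S$ and $x(M)\le\sqrt m\,g(M)$. By Remark \ref{rem}(a), this applies to every problem.
\end{remark}

For unit-demand visitors we can determine the best constant.

\begin{theorem}\label{t:unit}
On unit-demand problems, the maximin rule satisfies $\frac1e$-secession-proofness. If $c>1/e$, no rule satisfies weak $c$-secession-proofness on all unit-demand problems.
\end{theorem}

\begin{proof}
Fix weights with loads at most $1$, give every museum the deadline $1$, and let $q$ be the tariff \eqref{e:q}. If $p_S(T_{aS})>0$, then $Z_a(p_S)=T_{aS}$ is a single museum. Say that a call $\xi$ \emph{keeps} $a$ if $p_\xi(T_{a\xi})>0$ and $T_{a\xi}\subseteq A_\xi$.

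Suppose that $\xi$ keeps $a$. By \eqref{e:disj}, we have $q\ge p_\xi$, with equality at $T_{a\xi}$. So $T_{a\xi}$ is optimal for $a$ under $q$, and by the tie-breaking rule she pays at least $p_\xi(T_{a\xi})$. No second call $\xi'$ keeps her. Otherwise $T_{a\xi'}$ would be free under $p_\xi$, by \eqref{e:disj}, which gives $v_a(T_{a\xi})>v_a(T_{a\xi'})$, and the reverse inequality would follow by symmetry. Since $\Pr[i\in F_S]\ge1/e$ for $i\in S$, formula \eqref{e:mecke} yields
$$
E\ge\Ex\Rev(q)\ge\frac1e\sum_S\lambda_S\sum_a\nu_ap_S(T_{aS})=\frac1e\sum_S\lambda_Sw(S).
$$
Lemma \ref{l:dual} proves the first claim.

For the second, take integers $k>h\ge1$ and $R\ge1$. The museums are the triples $(H,s,r)$ with an \emph{owner} $s\in\{1,\dots,k\}$, a set $H\subseteq\{1,\dots,k\}\setminus\{s\}$ of size $h$, and a \emph{round} $r\in\{1,\dots,R\}$. Let $O_s$ be the set of museums owned by $s$, let $C_s$ be the set of museums whose first coordinate contains $s$, and let $S_s=O_s\cup C_s$.

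Consider the ladder problem of Lemma \ref{l:ladder} with one type of weight $1$ for each museum. The type $(H,s,r)$ accepts her own museum $(H,s,r)$ and all of $C_s$. Types are ordered by increasing round. Lemma \ref{l:ladder}(c) gives $g(S_s)\ge m/k$. Each museum lies in exactly $h+1$ of the $S_s$, so weak $c$-secession-proofness implies
\begin{equation}\label{e:c}
c\le(h+1)E/m .
\end{equation}

Fix a tariff. Let $B_r$ be the set of owners of served types in rounds $r,\dots,R$, with $B_{R+1}=\varnothing$. At most $k$ rounds have $B_r\ne B_{r+1}$. Consider any other round, write $B=B_r=B_{r+1}$, and let $(H,s,r)$ be served. Then $s\in B$. By Lemma \ref{l:ladder}(b), the museum she visits lies in no $C_{s'}$ with $s'\in B$. It is therefore her own museum, and $H\cap B=\varnothing$. With $b=|B|\ge1$, the fraction of served types in this round is at most
$$
\frac bk\,\frac{\binom{k-b}{h}}{\binom{k-1}{h}}\le\frac bk\Big(\frac{k-b}{k-1}\Big)^h\le\Big(\frac k{k-1}\Big)^h\frac{h^h}{(h+1)^{h+1}} .
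$$
Lemma \ref{l:ladder}(a) and \eqref{e:c} now give
$$
c\le\Big(\frac k{k-1}\Big)^h\Big(\frac h{h+1}\Big)^h+(h+1)\Big(\frac kR+\frac1m\Big).
$$
Letting $R$, then $k$, and then $h$ tend to infinity, we obtain $c\le1/e$.
\end{proof}

The maximin rule may pay a museum with money from people who did not visit it. With additive valuations such transfers can be avoided, if one gives up efficiency.

\begin{theorem}\label{t:add}
For every additive problem there are a rotation and weights such that the weighted proportional rule gives each consortium $S$ at least $w(S)/11$. Hence visit-based payments and $\frac1{11}$-secession-proofness are compatible on additive problems.
\end{theorem}

\begin{proof}
Let $\mathcal X$ be the set of allocations obtainable from some rotation with visit-based payments. It is convex and bounded. Fix weights $\lambda\ge0$, with no restriction on the loads $y$, and put
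$$
V=\sup_{x\in\mathcal X}\sum_S\lambda_Sx(S)=\sup_{x\in\mathcal X}\ y\cdot x .
$$
We first show that $\kappa V\ge\sum_S\lambda_Sw(S)$. Only consortia with $\lambda_S>0$ matter here. Use the deadlines $d_i=t/y_i$, with $d_i=1$ if $y_i=0$. Then $\Pr[i\in F_S]=1/2$ for $i\in S$. For $A\subseteq S$, let $Z_{aS}(A,\alpha)$ be the choice of $a$ when subsets of $A$ are priced by $\alpha p_S$ and all other museums are closed.
\begin{itemize}
\item[(i)] \emph{A lower bound on $V$.} Fix $\alpha>0$ and post $\alpha q$, with $q$ as in \eqref{e:q}. Surplus, price and $\sum_{i\in Z}2^i$ all add up across the disjoint sets $A_\xi$. So type $a$ buys the union of the sets $Z_{aS_\xi}(A_\xi,\alpha)$. Give her whole payment to a visited museum of largest load. Writing $\hat y(Z)=\max_{i\in Z}y_i$ and $\hat y(\varnothing)=0$, we get, for every realization,
$$
V\ge\sum_a\nu_a\sum_{\xi}\alpha\,p_\xi\big(Z_{aS_\xi}(A_\xi,\alpha)\big)\,\hat y\big(Z_{aS_\xi}(A_\xi,\alpha)\big).
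$$
Consider an extra call $(S,\tau)$, and suppose that $Z=Z_{aS}(F_S,\alpha)$ is non-empty. If $\tau\le\min_{i\in Z}d_i=t/\hat y(Z)$, the awarded set contains $Z$ and is contained in $F_S$, so $a$ still chooses $Z$ from it. These values of $\tau$ contribute $t\,\alpha\,p_S(Z)$ to the integral in \eqref{e:mecke}. Therefore
\begin{equation}\label{e:V}
V\ge t\sum_S\lambda_S\sum_a\nu_a\,\Ex\big[\alpha\,p_S(Z_{aS}(F_S,\alpha))\big].
\end{equation}

\item[(ii)] \emph{Comparison with the worth.} Fix $a$ and $S$. Apply Lemma \ref{l:scale} to the tariff $p_S$ with all museums outside $F_S$ closed, and to $X=T_{aS}\cap F_S$. Take expectations and apply Lemma \ref{l:patch} with $A=F_S$, noting that $u_{aS}=v_a$ on subsets of $S$. This gives
$$
\frac34\,p_S(T_{aS})\le\int\Ex\big[\alpha\,p_S(Z_{aS}(F_S,\alpha))\big]\,\mu(d\alpha).
$$
Integrating \eqref{e:V} against $\mu$, we conclude that $\Gamma V\ge\frac{3t}4\sum_S\lambda_Sw(S)$.

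\item[(iii)] \emph{One allocation for all consortia.} We have shown that
$$
\sup_{x\in\mathcal X}\sum_S\lambda_S\big(x(S)-w(S)/\kappa\big)\ge0
$$
for every probability vector $\lambda$. By the minimax theorem, some $x$ in the closure of $\mathcal X$ satisfies $x(S)\ge w(S)/\kappa$ for all $S$. Since $\kappa<11$, it satisfies $x(S)>w(S)/11$ whenever $w(S)>0$. By Lemma \ref{l:weights}, it is a limit of weighted proportional allocations. One of these satisfies the same finitely many strict inequalities.\qedhere
\end{itemize}
\end{proof}

Additivity cannot be replaced by submodularity in Theorem \ref{t:add}, even though rotations and inefficiency are allowed.

\begin{theorem}\label{t:visit}
For every $L\ge1$ there is a unit-demand problem with $L(2^L+1)$ museums in which, under any rotation with visit-based payments, some consortium $S$ with $g(S)>0$ receives at most $3g(S)/L$. Hence, for every $c>0$, visit-based payments and weak $c$-secession-proofness are incompatible on unit-demand problems.
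\end{theorem}

\begin{proof}
There are $L$ levels, each with $n=2^L+1$ museums. Consider the ladder problem with one type for each museum, ordered by increasing level. A type of level $j$ has weight $2^j$, and accepts her own museum and all museums of lower levels. Let $S_j$ be the union of levels $1,\dots,j$. By Lemma \ref{l:ladder}(c), $g(S_j)\ge n2^j$.

Fix a tariff and apply Lemma \ref{l:ladder}(b). A served type who visits a lower level is the last served type, because all later types accept that museum. This type, if she exists, and the unserved types together yield at most $2^L+1=n$. If a served type visits her own museum, no type of a higher level is served. So the remaining served types belong to a single level $\ell$. They yield at most $n2^\ell$, and all of it goes to level $\ell$.

Let $\theta_\ell$ be the probability, under the rotation, that such types exist and have level $\ell$. Then $x(S_j)\le n+n\sum_{\ell\le j}\theta_\ell2^\ell$, and so
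$$
\sum_{j=1}^L\frac{x(S_j)}{g(S_j)}\le\sum_{j=1}^L2^{-j}+\sum_{\ell=1}^L\theta_\ell\sum_{j\ge\ell}2^{\ell-j}\le3 .
$$
Some term on the left is at most $3/L$.
\end{proof}

\section{Final remarks}

When visitors have diminishing returns, a pass program of any size can offer all potential consortia a fixed fraction of their outside options. With additive valuations this can be done by dividing each payment among the visited museums. With substitutes it may require transfers unrelated to attendance, because a museum can contribute to revenue by not competing.

Cores of price-setting games have been studied for particular demand systems by \citet{Lardon20} and \citet{SL21}. \citet{SW13} used survey valuations to ask whether sharing schemes keep the owners of songs inside a bundle. Our results allow arbitrary distributions of valuations and arbitrary passes.

The closest technical work is on pricing by a single seller. Our tariffs are the deterministic buy-many pricings of \citet{CTT19}. Lemma \ref{l:scale} rests on their envelope argument for scaled prices (their Lemma 3.1), which develops ideas of \citet{Briest15}. \citet{Chawla24} use contention resolution to recover revenue when a random set of items is unavailable. For item prices, they lose a constant factor under gross substitutes and a logarithmic factor under subadditivity. The tariff \eqref{e:q} is a contention resolution scheme of a simple kind, and the first half of Theorem \ref{t:unit} uses the same substitution property as their constant-factor result. The step that avoids a logarithm in Theorem \ref{t:sub} is Lemma \ref{l:patch}, applied to purchases at geometrically increasing price levels. For additive valuations, the existence of some constant is close in spirit to the results of \citet{KM93} on dominating superadditive set functions by measures. Visitors on widely separated scales, which appear in all our negative examples, are a standard device \citep[see][]{HN19}.

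Three limitations remain. First, the best constant for submodular problems lies between $1/11$ and $1/e$, and we have not determined it. Second, we do not know whether Theorem \ref{t:add} holds, with some constant, for a single tariff. Third, our rules use the distribution of valuations, and we make no claim that they can be computed efficiently.

\section*{Appendix A. Lemmas}

The first lemma is the duality argument behind the Bondareva--Shapley theorem \citep{Shapley67}.

\begin{lemma}\label{l:dual}
Let $C\ge1$. Suppose that $\sum_S\lambda_Sw(S)\le CE$ for all $\lambda\ge0$ whose loads are at most $1$. Then some $x\ge0$ satisfies $x(M)=E$ and $x(S)\ge w(S)/C$ for all $S$.
\end{lemma}

\begin{proof}
Maximizing $\sum_S\lambda_Sw(S)$ over these $\lambda$ is the linear program dual to minimizing $z(M)$ subject to $z\ge0$ and $z(S)\ge w(S)$ for all $S$. So a feasible $z$ has $z(M)\le CE$. Take $z/C$ and distribute the rest of $E$ arbitrarily.
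\end{proof}

\begin{lemma}\label{l:scale}
Let $v$ be a valuation, $q$ a tariff, and $X$ a set with $q(X)<\infty$. For each $\alpha>0$, let $Z(\alpha)$ maximize $v-\alpha q$. Then
$$
\sum_{j\ge0}\Big[q(Z(\alpha_j))+2^{-j}v(X\mid Z(\alpha_j))\Big]\le\frac{q(X)}4+\int\alpha\,q(Z(\alpha))\,\mu(d\alpha).
$$
\end{lemma}

\begin{proof}
The function $U(\alpha)=\max_Z\{v(Z)-\alpha q(Z)\}$ is a maximum of finitely many affine functions. Its derivative is $-q(Z(\alpha))$ except at finitely many points. Fix $j$ and write $Z=Z(\alpha_j)$. By subadditivity of $q$,
$$
U(1/8)\ge v(X\cup Z)-\frac{q(X)+q(Z)}8,\qquad\text{while}\qquad U(\alpha_j)=v(Z)-\Big(2^j+\frac18\Big)q(Z).
$$
Subtracting, we obtain
$$
2^jq(Z)+v(X\mid Z)\le\frac{q(X)}8+\int_{1/8}^{\alpha_j}q(Z(\alpha))\,d\alpha .
$$
Multiply by $2^{-j}$ and sum over $j$.
\end{proof}

\begin{lemma}\label{l:patch}
Let $u$ be a submodular valuation on the subsets of $S$, let $p$ be a tariff on $S$, and let $T\subseteq S$ maximize $u-p$. Let $A,Z_0,Z_1,\dots$ be random subsets of $S$, with any joint distribution such that $\Pr[i\in A]\ge1/2$ for all $i\in S$. Then
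$$
p(T)\le\sum_{j\ge0}\Ex\Big[p(Z_j)+2^{-j}u(T\cap A\mid Z_j)\Big].
$$
\end{lemma}

\begin{proof}
We need a standard inequality \citep[cf.][]{Feige09}. If $X$ and $Y$ are fixed, and a random set $B$ misses each element of $X$ with probability at most $\delta$, then
\begin{equation}\label{e:frac}
\Ex\,u(X\mid Y\cup B)\le\delta\,u(X\mid Y).
\end{equation}
Indeed, write $X=\{i_1,\dots,i_r\}$. By telescoping and submodularity,
$$
u(X\mid Y\cup B)\le\sum_{l=1}^r\mathbf 1[i_l\notin B]\ u(\{i_l\}\mid Y\cup\{i_1,\dots,i_{l-1}\}),
$$
and taking expectations gives \eqref{e:frac}.

Now let $(A_j,W_j)$, $j\ge0$, be \emph{independent} pairs, where $(A_j,W_j)$ is distributed as $(A,Z_j)$. Put $B_j=T\cap(A_0\cup\dots\cup A_{j-1})$, with $B_0=\varnothing$. Then $B_j$ is independent of $(A_j,W_j)$, and it misses each element of $T$ with probability at most $2^{-j}$.

Fix $n\ge1$ and let $W=W_0\cup\dots\cup W_{n-1}$. Since $T$ is at least as good a purchase as $W$,
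$$
p(T)\le p(W)+u(T)-u(W)\le\sum_{j<n}p(W_j)+u(T\mid W).
$$
By telescoping and submodularity,
\begin{align*}
u(T\mid W)&=\sum_{j<n}u(T\cap A_j\mid W\cup B_j)+u(T\mid W\cup B_n)\\
&\le\sum_{j<n}u(T\cap A_j\mid W_j\cup B_j)+u(T\mid B_n).
\end{align*}
Apply \eqref{e:frac} to the $j$-th term conditionally on $(A_j,W_j)$, and also to the last term. We obtain
$$
p(T)\le\sum_{j<n}\Ex\Big[p(W_j)+2^{-j}u(T\cap A_j\mid W_j)\Big]+2^{-n}u(T).
$$
Let $n$ tend to infinity.
\end{proof}

The next lemma is a case of the relation between weighted Shapley values and the core found by \citet{MSS92}. We include a direct proof.

\begin{lemma}\label{l:weights}
Every allocation obtained from a rotation with visit-based payments is a limit of weighted proportional allocations for the same rotation.
\end{lemma}

\begin{proof}
For $Z\ne\varnothing$, let $r_Z$ be the average revenue from visitors who visit exactly $Z$. The allocation has the form $x=\sum_Zr_Z\phi^Z$, where $\phi^Z$ is a probability vector supported on $Z$. For $z\in\mathbb R^M$, put
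$$
\Phi(z)=\sum_Zr_Z\Big(\ln\sum_{i\in Z}e^{z_i}-\phi^Z\cdot z\Big)\ge0 .
$$
Then $\nabla\Phi(z)+x$ is the weighted proportional allocation with weights $\omega_i=e^{z_i}$. For $\delta>0$, let $z$ minimize $\Phi(z)+\delta\|z\|^2$. We have $\delta\|z\|^2\le\Phi(0)$ and $\nabla\Phi(z)=-2\delta z$. Hence $\|\nabla\Phi(z)\|\le2\sqrt{\delta\,\Phi(0)}$, which tends to zero with $\delta$.
\end{proof}

A \emph{ladder problem} has finitely many types $a=1,2,\dots$, each with a non-empty set $Q_a\subseteq M$ of \emph{accepted} museums and a \emph{weight} $\rho_a>0$. With $K=1+\sum_a\rho_a$, we set $\nu_a=\rho_aK^{-a}$ and $v_a(Z)=K^a\,\mathbf 1[Z\cap Q_a\ne\varnothing]$. These valuations are unit-demand. Under a given tariff, type $a$ is \emph{served} if she pays more than $K^{a-1}$.

\begin{lemma}\label{l:ladder}
The following statements hold in every ladder problem.
\begin{itemize}
\item[(a)] A served type $a$ yields at most $\rho_a$. The unserved types together yield at most $1$.
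\item[(b)] If $a<b$ are both served, the museum visited by $a$ is not in $Q_b$.
\item[(c)] Let $J$ be a set of types, and let $O=\{i_a:a\in J\}$ consist of distinct museums of $S$. If $Q_a\subseteq S$ and $Q_a\cap O=\{i_a\}$ for all $a\in J$, then $g(S)\ge\sum_{a\in J}\rho_a$.
\end{itemize}
\end{lemma}

\begin{proof}
Type $a$ never pays more than $K^a$, and an unserved type yields at most $\rho_a/K$. This proves (a). In (b), the museum visited by $a$ costs at most $K^a\le K^{b-1}$. If $b$ accepted it, she would pay no more than that. For (c), let $S$ close $S\setminus O$ and sell each $i_a$ separately at slightly less than $K^a$. The only open museum that $a\in J$ accepts is $i_a$, so she buys it whatever the other museums charge.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aumann(1961)]{Aumann61} Aumann, R.J. (1961). The core of a cooperative game without side payments. \emph{Transactions of the American Mathematical Society} 98, 539--552.

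\bibitem[Bachrach et al.(2009)]{Bachrach09} Bachrach, Y., Elkind, E., Meir, R., Pasechnik, D., Zuckerman, M., Rothe, J., Rosenschein, J.S. (2009). The cost of stability in coalitional games. \emph{2nd International Symposium on Algorithmic Game Theory}. Numbering as in arXiv:0907.4385.

\bibitem[Berganti\~nos and Moreno-Ternero(2015)]{BM15} Berganti\~nos, G., Moreno-Ternero, J.D. (2015). The axiomatic approach to the problem of sharing the revenue from museum passes. \emph{Games and Economic Behavior} 89, 78--92.

\bibitem[Briest et al.(2015)]{Briest15} Briest, P., Chawla, S., Kleinberg, R., Weinberg, S.M. (2015). Pricing lotteries. \emph{Journal of Economic Theory} 156, 144--174.

\bibitem[Chawla et al.(2024)]{Chawla24} Chawla, S., Christou, D., Dang, T., Huang, Z., Kehne, G., Rezvan, R. (2024). A multi-dimensional online contention resolution scheme for revenue maximization. arXiv:2404.14679.

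\bibitem[Chawla et al.(2019)]{CTT19} Chawla, S., Teng, Y., Tzamos, C. (2019). Buy-many mechanisms are not much better than item pricing. arXiv:1902.10315.

\bibitem[Feige(2009)]{Feige09} Feige, U. (2009). On maximizing welfare when utility functions are subadditive. \emph{SIAM Journal on Computing} 39, 122--142.

\bibitem[Ginsburgh and Zang(2001)]{GZ01} Ginsburgh, V., Zang, I. (2001). Sharing the income of a museum pass program. \emph{Museum Management and Curatorship} 19, 371--383.

\bibitem[Ginsburgh and Zang(2003)]{GZ03} Ginsburgh, V., Zang, I. (2003). The museum pass game and its value. \emph{Games and Economic Behavior} 43, 322--325.

\bibitem[Gon\c{c}alves-Dosantos et al.(2024)]{GMS24} Gon\c{c}alves-Dosantos, J.C., Mart\'inez, R., S\'anchez-Soriano, J. (2024). The museum pass problem with consortia. arXiv:2410.23923.

\bibitem[Hart and Nisan(2019)]{HN19} Hart, S., Nisan, N. (2019). Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory} 183, 991--1029.

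\bibitem[Kalton and Montgomery-Smith(1993)]{KM93} Kalton, N.J., Montgomery-Smith, S.J. (1993). Set-functions and factorization. \emph{Archiv der Mathematik} 61, 183--200.

\bibitem[Lardon(2020)]{Lardon20} Lardon, A. (2020). Convexity of Bertrand oligopoly TU-games with differentiated products. \emph{Annals of Operations Research} 287, 285--302.

\bibitem[Last and Penrose(2017)]{LP17} Last, G., Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Monderer et al.(1992)]{MSS92} Monderer, D., Samet, D., Shapley, L.S. (1992). Weighted values and the core. \emph{International Journal of Game Theory} 21, 27--39.

\bibitem[Schlicher and Lurkin(2021)]{SL21} Schlicher, L., Lurkin, V. (2021). Stable allocations for choice-based collaborative price setting. arXiv:2109.03647.

\bibitem[Shapley(1967)]{Shapley67} Shapley, L.S. (1967). On balanced sets and cores. \emph{Naval Research Logistics Quarterly} 14, 453--460.

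\bibitem[Shiller and Waldfogel(2013)]{SW13} Shiller, B., Waldfogel, J. (2013). The challenge of revenue sharing with bundled pricing: An application to music. \emph{Economic Inquiry} 51, 1155--1165.

\end{thebibliography}

\end{document}
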